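# The Cost of a Geometric Output Layer: Efficient Universal Approximation on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can output points of a manifold extrinsically, by projecting an ambient vector onto it, or intrinsically, through exponential maps, quotient maps and similar layers. We determine when an intrinsic model can simulate every extrinsic ReLU network with polynomial overhead, including in the input dimension. Inputs range over a cube, so every target is null-homotopic. For each closed simply connected output manifold we give such a simulation, using a number of exponential layers that does not depend on the target's Lipschitz constant. We then classify the quotient layers of compact Lie groups. Connected groups are always efficient. For a disconnected group, efficiency is *equivalent* to the existence of small circuits for modular counting or for PSPACE, according to whether its group of components is solvable. Thus, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, a quotient layer is efficient exactly when its group is connected. For shallow networks we prove an unconditional exponential separation. In particular, quaternion, axis-angle and Euler-angle outputs suffer the curse of dimensionality on targets for which rotation-matrix outputs do not.

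## 1 Introduction

Rotations, directions, subspaces and shapes are points of manifolds, and a network that predicts them needs an output layer that lands on the manifold. An *extrinsic* model outputs a vector near an embedded copy of the manifold and projects it. This layer is defined only near the manifold. An *intrinsic* model outputs parameters, such as tangent vectors, angles or unit quaternions, and applies a geometric map to them.

Kratsios and Bilokopytov (2020) gave conditions under which such a map preserves universality. Kratsios and Papon (2022) built intrinsic models from exponential and quotient layers, proved local approximation rates, and found homotopy obstructions to global approximation. Their efficient rates are stated only for the trivial quotient layer. Related obstructions appear in Zhou et al. (2019), Xiang and Li (2020) and Elamvazhuthi et al. (2026), and Kratsios et al. (2023) avoid them by randomizing the output. Each of these obstructions says that a continuous latent representation of the target does not exist.

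We study what happens when it does exist. If some small network computes the target, does a small network compute its latent representation?

### Contributions

The answer is governed by loops in the output manifold.

Theorem 4 shows that higher homotopy groups cause at most polynomial overhead. If the output manifold is simply connected, every extrinsic network with $p$ inputs is simulated by a polynomially larger network followed by $O(p+\log(1/\varepsilon))$ exponential layers. This holds although the Lipschitz constant of a deep network can be exponential in its size.

Theorems 5 and 6 give the classification. For quotient layers $Z\to Z/G$ it is summarized in Table 1.

| Components of $G$ | Efficient if and only if | Examples |
|---|---|---|
| trivial group | always | planar shapes, complex subspaces |
| finite solvable group $H$ | $\mathsf{Mod}_q\mathsf P\subseteq\mathsf{P/poly}$ for each prime $q$ dividing $\#H$ | quaternions, real subspaces |
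| finite non-solvable group | $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ | poses of an icosahedron |
| $\mathbb Z^m$ acting on $\mathbb R^m$ | $\#\mathsf P\subseteq\mathsf{FP/poly}$ | angles |

*Table 1: Efficiency of quotient layers.*

Theorem 8 needs no complexity assumption. With one hidden layer, passing through any nontrivial finite cover can raise a cost that is polynomial in $p$ to one that is exponential in $p$.

### Our Approach

The obvious way to find a latent representation at $x$ is to follow the target along a path from a base point to $x$. This can take exponentially many steps. Gromov (1978) bounded the lengths of families of loops in a simply connected manifold by collapsing its 1-skeleton, and Nabutovsky and Rotman (2013) made such bounds explicit. These existence results do not say how to evaluate a shortened path without reading the original one. We use Gromov's collapse, and arrange that the collapsed target is constant along each path except on $O(p)$ tiny intervals. Their positions can be calculated from $x$ alone.

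For coverings, we show that the whole path matters. Winding numbers and branches of the logarithm and square root were related to counting classes by Chou and Ko (1995) and Ko and Yu (2007). Our abelian lower bounds for deep networks adapt their idea. The role of solvability comes from Barrington (1989) and Hertrampf et al. (1993).

For shallow networks, we use the inner-product lower bound for threshold circuits (Hajnal et al., 1993; Nisan, 1993). The new ingredient is a small shallow network that stays near the manifold on the *whole* cube, while its lift computes an inner product.

### Organization of Paper

Section 2 contains background. Section 3 treats deep networks, and Section 4 treats shallow networks and applications. The appendices contain the cited tools and all proofs.

### Notation and Standing Assumptions

Throughout, $Y$ is a closed connected smooth submanifold of $\mathbb R^n$, with a base point $y_0$. Its closed $r$-neighborhood is $Y_r$. We fix $r>0$ so that the nearest-point projection $\Pi$ is smooth and $2$-Lipschitz on $Y_{8r}$. The same notation is used for other closed manifolds. Approximation is always uniform.

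A ReLU network has *size at most $s$*, where $s\ge2$, if it has at most $s$ neurons, counting inputs and outputs, and its real weights and biases have absolute value at most $2^s$. Thus $p\le s$. An *extrinsic network* into $Y$ is a map $\Pi\circ F$, where $F:[0,1]^p\to Y_r$ is a ReLU network.

We write $\operatorname{clip}(t)=\min(1,\max(0,t))$. Constants and polynomials may depend on the fixed manifolds and layers, but never on $p$ or on the target.

## 2 Background

### 2.1 Quotient Layers

Let a compact Lie group $G$ act freely and smoothly on a closed connected manifold $Z$. The map $\rho:Z\to Y=Z/G$ is a *quotient layer*. We also allow the *torus layer* $\mathbb R^m\to\mathbb R^m/\mathbb Z^m$, with $m\ge1$. An extrinsic network into $\mathbb R^m$ is an ordinary ReLU network.

Let $G_0$ be the identity component of $G$, and let $H=G/G_0$. Then $\rho$ factors as
$$Z\longrightarrow \hat Y=Z/G_0\longrightarrow Y. \tag{1}$$
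The first map is a principal $G_0$-bundle. The second is a connected regular covering with deck group $H$. Since cubes are contractible, every continuous $f:[0,1]^p\to Y$ has a continuous *lift* $\tilde f$, meaning $\rho\circ\tilde f=f$. So all quotient layers preserve universality on cubes.

### 2.2 Circuits and Counting Classes

The classes $\mathsf{P/poly}$ and $\mathsf{FP/poly}$ consist of the languages and functions with Boolean circuits of polynomial size. Counting the satisfying assignments of a circuit is complete for $\#\mathsf P$. For a prime $q$, deciding whether this count is nonzero modulo $q$ is complete for $\mathsf{Mod}_q\mathsf P$.

**Definition 1 (The Collapse Attached to a Group).** The statement $\mathsf C(H)$ is:

- for finite solvable $H$, that $\mathsf{Mod}_q\mathsf P\subseteq\mathsf{P/poly}$ for every prime $q$ dividing $\#H$;
- for finite non-solvable $H$, that $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$;
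- for $H=\mathbb Z^m$, that $\#\mathsf P\subseteq\mathsf{FP/poly}$.

For the trivial group, $\mathsf C(H)$ is vacuously true. Otherwise it implies $\mathsf{NP}\subseteq\mathsf{P/poly}$, by the Valiant–Vazirani theorem and non-uniform derandomization. That inclusion would collapse the polynomial hierarchy. See Arora and Barak (2009) for these facts.

## 3 Main Results on Deep Networks

### 3.1 Efficient Output Layers

**Definition 2 (Efficient Quotient Layer).** A quotient layer $\rho$ is *efficient* if the following holds. For every extrinsic network $f$ into $Y$ of size $s$ and every $\varepsilon>0$, there is an extrinsic network $g$ into $Z$, of size $\operatorname{poly}(s,1/\varepsilon)$, with $|\rho\circ g-f|\le\varepsilon$.

We also consider readouts that are defined for every value of their Euclidean argument.

**Definition 3 (Efficient Readout System).** A *readout system* is a sequence of $\operatorname{poly}(N)$-Lipschitz maps $R_N:[0,1]^N\to Y$, each approximable within $\varepsilon$ by ReLU networks of size $\operatorname{poly}(N,1/\varepsilon)$. It is *efficient* if, for all $f,s,\varepsilon$ as above, there are $N$ and a ReLU network $g:[0,1]^p\to[0,1]^N$, of size $\operatorname{poly}(s,1/\varepsilon)$, with $|R_N\circ g-f|\le\varepsilon$.

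An efficient layer breaks the curse of dimensionality on every class of targets on which extrinsic networks do.

### 3.2 Simply Connected Output Manifolds

Let $P_y$ be the orthogonal projection onto $T_yY$. Given $z_1,\dots,z_k\in\mathbb R^n$, a stack of $k$ *exponential layers* starts at $y_0$, computes
$$y_j=\operatorname{Exp}_{y_{j-1}}\!\big(P_{y_{j-1}}(z_j-y_{j-1})\big), \tag{2}$$
and returns $y_k$. For $k=1$ this is the readout of Kratsios and Papon (2022). Stacks of a similar kind are used by Katsman et al. (2023).

**Theorem 4 (Efficient Global Approximation).** *Let $Y$ be simply connected, and let $f:[0,1]^p\to Y$ be an extrinsic network of size $s$.*

1. ***Short Null-Homotopy:*** *For fixed $\delta>0$, there are extrinsic networks $f_0\equiv y_0,f_1,\dots,f_k=f$ of size $\operatorname{poly}(s)$, with $k=O(p)$ and $|f_j-f_{j-1}|\le\delta$.*
2. ***Exact Simulation:*** *There is a readout system, depending only on $Y$, such that $f=R_N\circ g$ for some $N=O(p)$ and some ReLU network $g$ of size $\operatorname{poly}(s)$.*
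3. ***Exponential Layers:*** *For $0<\varepsilon<1$, some ReLU network of size $\operatorname{poly}(s,1/\varepsilon)$, followed by $O(p+\log(1/\varepsilon))$ exponential layers, approximates $f$ within $\varepsilon$.*

### 3.3 Classification of Efficient Layers

**Theorem 5 (Quotient Layers).** *A quotient layer is efficient if and only if $\mathsf C(G/G_0)$ holds. If it is not efficient, then this is witnessed with one input variable and a fixed accuracy.*

**Theorem 6 (Readout Systems).** *If $Y$ has an efficient readout system, then $\mathsf C(H)$ holds for every finite quotient $H$ of $\pi_1(Y)$. Conversely, if $\pi_1(Y)$ is finite and $\mathsf C(\pi_1(Y))$ holds, then $Y$ has an efficient readout system.*

By Section 2.2, these theorems have the following consequence.

**Corollary 7 (Dichotomy).** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. A quotient layer is efficient if and only if its group is connected. If $\pi_1(Y)$ is residually finite, then $Y$ has an efficient readout system if and only if it is simply connected.*

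### 3.4 Discussion: The Scope of the Lower Bounds

Theorem 5 is an equivalence, so proving unconditionally that any quotient layer is inefficient would prove $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$. The hard targets have exponentially large Lipschitz constants. Superpolynomial growth is necessary, since Lemmas 12 and 13 show that deep networks can lift targets with polynomial Lipschitz constants. We show next that shallow networks cannot always do even this.

## 4 Main Results on Shallow Networks

### 4.1 An Unconditional Curse of Dimensionality

Fix a continuous nondecreasing $\sigma:\mathbb R\to[0,1]$ with limits $0$ and $1$. A *shallow network* is a map
$$g(x)=c_0+\sum_{i=1}^Nc_i\,\sigma(\langle w_i,x\rangle+t_i)$$
with vector coefficients $c_i$. Its *mass* is $N+\sum_i|c_i|$. As in Barron (1993), the inner weights are unrestricted.

Fix a connected regular covering $\hat Y\to Y$ with finite nontrivial deck group. A *head through $\hat Y$* is a continuous map $\chi:\Omega\to Y$, on a compact subset of a Euclidean space, that factors continuously through $\hat Y$. Every continuous readout on a fixed cube is such a head. So is $\rho\circ\Pi:Z_r\to Y$, for a disconnected compact group and the covering in (1).

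**Theorem 8 (Covers Create the Curse of Dimensionality).** *There are $\varepsilon_0>0$ and Lipschitz targets $f_p:[0,1]^p\to Y$, for even $p$, with the following properties.*

1. ***Extrinsic Upper Bound:*** *For $0<\varepsilon<1/2$, a shallow network of mass at most $C_\varepsilon\,p^{C\log(1/\varepsilon)}$ approximates $f_p$ within $\varepsilon$.*
2. ***Intrinsic Lower Bound:*** *For each head $\chi$ through $\hat Y$ there is $c>0$ such that every shallow $g:[0,1]^p\to\Omega$ with $|\chi\circ g-f_p|\le\varepsilon_0$ has mass at least $c\,2^{cp}$.*

*For $p=2\ell^2$, a second sequence of targets separates ReLU networks with one hidden layer when all weights are counted. The Lipschitz constant of the target, and the width and weights of an extrinsic $\varepsilon$-approximant, are at most $C_\varepsilon2^{C\sqrt p\log^2p}$. An approximant through $\chi$ as in (2) has width or some weight at least $c\,2^{cp}$.*

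After padding with unused inputs, the last statement is a superpolynomial separation in which the Lipschitz constant, extrinsic width and extrinsic weights are all polynomial in the dimension.

### 4.2 Applications

#### 4.2.1 Rotations

Zhou et al. (2019) recommend matrix-type outputs because quaternions and Euler angles cannot represent all of $SO(3)$ continuously. The advantage persists for targets that have a continuous quaternion representation.

**Corollary 9 (Rotation Representations).** *Measure the error by the rotation angle, and fix $\alpha<\pi$.*

1. *Assume $\mathsf{Mod}_2\mathsf P\not\subseteq\mathsf{P/poly}$. There are curves $f_s:[0,1]\to SO(3)$ that extrinsic networks of size $\operatorname{poly}(s,1/\varepsilon)$ approximate within $\varepsilon$, but that no networks $g$ of size $\operatorname{poly}(s)$ approximate within $\alpha$ through axis-angle vectors, Euler angles, or quaternions $g/|g|$ with $|g|\ge2^{-\operatorname{poly}(s)}$.*
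2. *Unconditionally, the lower bounds of Theorem 8 hold at error $\alpha$ for these three heads, restricted to any fixed compact subset of their domains.*

#### 4.2.2 Shapes and Subspaces

Kendall's planar shape space $\mathbb{CP}^m$ is the quotient of the pre-shape sphere by $U(1)$, so predicting pre-shapes is efficient. The same holds for predicting complex or oriented real subspaces through orthonormal bases.

Unoriented real subspaces have group $O(k)$. Their quotient layer is efficient only if $\mathsf{Mod}_2\mathsf P\subseteq\mathsf{P/poly}$. This includes the layer $S^m\to\mathbb{RP}^m$ that Kratsios and Papon (2022) use for projective shapes. In terms of eigenvectors, a small network for a rank-one projector always yields a small network for a continuous complex unit eigenvector. Barring that collapse, it need not yield one for a real eigenvector, even when the projector is real.

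## Conclusion

On cubes, the efficiency of a quotient layer is determined by the components of its group. Simply connected output manifolds admit efficient, globally defined readouts. Nontrivial finite covers preserve universality, but lifting through them solves counting problems, and for shallow networks its cost is provably exponential.

### Future Work

Our lower bounds concern uniform error and make no claim about mean-square error. We have not optimized the polynomial in Theorem 4. We also leave open non-contractible input manifolds, and readout systems for fundamental groups that have no nontrivial finite quotient.

## Appendix A. Additional Background

We use four known results.

**(A1) Succinct products.** For a finite group $H$, the problem $\operatorname{Prod}(H)$ takes a circuit $D:\{0,\dots,2^l-1\}\to H$ and asks for $D(0)D(1)\cdots D(2^l-1)$. It is solvable in polynomial space. It is $\mathsf{PSPACE}$-hard if $H$ is not solvable (Hertrampf et al., 1993). For $H=\mathbb Z^m$, we restrict the values of $D$ to a fixed finite set containing $0$ and generators.

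**(A2) Classifying bundles.** Let $G\subseteq U(a)$ be a compact Lie group, and let $Z\to Y$ be a principal $G$-bundle. For large $b$, the Stiefel manifold $V=\{v\in\mathbb C^{b\times a}:v^*v=I\}$ is simply connected, and there is a smooth equivariant map $Z\to V$ (Steenrod, 1951, §19).

**(A3) Half-space representation.** Let $k$ be odd, and let $\Phi\in C^\infty(\mathbb R^k)$ be supported in a fixed ball. Then, for all $z\in\mathbb R^k$,
$$\Phi(z)=\int_{S^{k-1}}\int_{\mathbb R}\mathbf 1\{\langle\omega,z\rangle\ge t\}\,\mu(\omega,t)\,dt\,d\omega,$$
where $\mu$ has fixed bounded support and $|\mu|\le C_k\|\Phi\|_{C^k}$. This is a form of Radon inversion (Kůrková et al., 1997).

**(A4) Sampling.** Every probability measure on $\mathbb R^d$ agrees within $\varepsilon$, on all half-spaces, with an empirical measure on $\operatorname{poly}(d,1/\varepsilon)$ points of its support (Vapnik and Chervonenkis, 1971).

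## Appendix B. Proofs

### B.1 Networks and Circuits

Consider a family of maps $h:[0,1]^p\to\mathbb R^D$, each tagged with an integer $s$, where $p,D\le\operatorname{poly}(s)$. We call the family *feasible* if:

- the supremum and the Lipschitz constant of $h$ are at most $2^{\operatorname{poly}(s)}$;
- for all $b$ and $\varepsilon$, a Boolean circuit with $\operatorname{poly}(s,b,1/\varepsilon)$ gates evaluates $h$ within $\varepsilon$ at points with $b$-bit coordinates.

ReLU networks of size $s$ are feasible. Indeed, their Lipschitz constants are $2^{O(s^2)}$, and rounding their weights gives circuits with $\operatorname{poly}(s,b,\log(1/\varepsilon))$ gates. A fixed Lipschitz map on a compact subset of a fixed Euclidean space is evaluated by a lookup table of size $\operatorname{poly}(1/\varepsilon)$.

Hence feasibility is preserved by composing with such a fixed map on the left, or with a ReLU network of polynomial size on the right. In particular, extrinsic networks are feasible. Readout systems are feasible with $s=N$.

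The converse uses bit extraction and the median device of Lu et al. (2021) and Siegel (2023).

**Lemma 10.** *Feasible maps are approximable within $\varepsilon$ by ReLU networks of size $\operatorname{poly}(s,1/\varepsilon)$. If they take values in $Y$, the same holds with extrinsic networks.*

*Proof.* Choose $b=\operatorname{poly}(s,\log(1/\varepsilon))$ so that $h$ varies by at most $\varepsilon$ over sup-distance $2^{-b}$. For $j=0,\dots,2p$, put $t_{ij}=2^bx_i+j/(2p+1)$. Let $\gamma=1/(4p+4)$.

Suppose that $t\in[0,2^{b+1})$ has distance at least $\gamma$ from $\mathbb Z$. Then $\operatorname{clip}(1+(t-2^b)/\gamma)$ is its top binary digit. Subtracting and iterating, a network with $b+1$ stages computes all digits of $\lfloor t\rfloor$ exactly.

For each $j$, extract the digits of all $\lfloor t_{ij}\rfloor$ and run the circuit for $h$. Boolean gates are ReLU networks on $0/1$ inputs. Each $i$ violates the distance condition for at most one $j$. So at least $p+1$ of the $2p+1$ copies output a value within $2\varepsilon$ of $h(x)$. Their coordinatewise median has error at most $2\varepsilon$ in each coordinate, and a sorting network computes it. Rescale $\varepsilon$. For the last claim, take the error below $r$ and apply $\Pi$. ∎

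### B.2 Proof of Theorem 4

**Proposition 11.** *Let $Y$ be simply connected, and fix $\delta>0$. For every feasible family $f:[0,1]^p\to Y$ there is a feasible family of tuples $(f_0,\dots,f_k)$ of $Y$-valued maps with $f_0\equiv y_0$, $f_k=f$, $k=O(p)$ and $|f_j-f_{j-1}|\le\delta$.*

*Proof.* **Step 1: Quantization.** Let $\eta=\min(\delta,r)/6$. Extend $f$ to $\mathbb R^p$ by $f(\operatorname{clip}(2-x_1)\operatorname{clip}(x))$, where the second clip acts coordinatewise. The extension is constant for $x_1\ge2$. Choose a power of two $M=2^{\operatorname{poly}(s)}$ such that $\varphi(x)=f(x/M)$ varies by at most $\eta$ over sup-distance $1$. We work with $\varphi$ and $x\in[0,M]^p$.

Fix a finite $\eta$-net $E\subset Y$. A circuit of polynomial size assigns to each lattice point $z\in[0,6M]^p$ a label $Q(z)\in E$ with $|Q(z)-\varphi(z)|\le2\eta$. We take $Q$ constant for $z_1\ge2M$. Adjacent lattice points have labels at distance at most $5\eta$. Interpolate the labels by
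$$u(x)=\int_0^1Q\big(\lfloor x+\tau(1,\dots,1)\rfloor\big)\,d\tau.$$
The integrand takes at most $p+1$ values, which are found by sorting the fractional parts of $x$. Changing one coordinate by $t\le1$ changes the integrand by at most $5\eta$, on a set of measure $t$. Thus $u$ is $5\eta$-Lipschitz for the $\ell^1$ norm.

Let $\Gamma$ be the union of $E$ and all segments of length at most $5\eta$ between points of $E$. This is a fixed finite graph in $Y_{3\eta}$. The map $u$ sends every edge of the lattice into $\Gamma$.

**Step 2: Collapsing the graph.** Since $Y$ is simply connected, $\Pi|_\Gamma$ is homotopic to the constant $y_0$. By homotopy extension there are maps $h_\tau:\operatorname{int}Y_r\to Y$, for $\tau\in[0,1]$, with $h_0=\Pi$ and $h_1(\Gamma)=\{y_0\}$. After collapsing a small ball around $y_0$, we may assume that $h_1$ is constant near $\Gamma$. Smooth approximation then makes $h$ smooth, and hence Lipschitz on $Y_{3\eta}\times[0,1]$. This homotopy does not depend on $f$ or $p$.

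Set
$$\kappa=\frac1{32M},\qquad\theta=\frac{\kappa^p}{32p^2}.$$
Let $S:\mathbb R\to\mathbb R$ equal $m$ on $[m,m+1-\theta]$ and be affine on $[m+1-\theta,m+1]$, for each integer $m$. Apply $S$ coordinatewise. Then $u(Sx)$ is an average of labels of lattice points within sup-distance $1$ of $x$, so $|u(Sx)-\varphi(x)|\le3\eta$. Define
$$\psi(x)=h_1(u(Sx)).$$
If at most one coordinate of $x$ is within $\theta$ of $\mathbb Z$, then $Sx$ lies on a lattice edge, and therefore $\psi(x)=y_0$. Also $\psi(x)=y_0$ when $x_1\ge2M$.

**Step 3: Each line has at most $2p$ active intervals.** Let $v_i=1/(1-\kappa^i)\in[1,2]$ and $T=2M$. We follow the line $x+tv$ for $0\le t\le T$. At its end, $\psi=y_0$.

A *crossing* of coordinate $i$ is an interval $\{t:|x_i+tv_i-m|\le2\theta\}$, with $m\in\mathbb Z$, that meets $[0,T]$. It has length at most $4\theta$ and midpoint
$$t_{i,m}=(m-x_i)(1-\kappa^i).$$
Call a crossing *active* if it meets a crossing of another coordinate. A *cluster* is a connected component of the union of the active crossings.

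A cluster contains at most one crossing of each coordinate. Otherwise, take a shortest overlapping chain whose ends are different crossings of one coordinate. It has at most $p+1$ members, so the midpoints of its ends differ by at most $4p\theta$. But they differ by at least $1/2$. It follows that each cluster has length at most $4p\theta$.

Form the bipartite graph on coordinates and clusters whose edges are the active crossings. Suppose that it has a cycle. Summing the differences of consecutive midpoints around the cycle gives
$$\Big|\sum_{i\in I}a_i(1-\kappa^i)\Big|\le4p^2\theta=\kappa^p/8. \tag{3}$$
Here $I$ is the set of coordinates on the cycle, and the $a_i$ are nonzero integers with $|a_i|\le5M$. Since $5M\kappa/(1-\kappa)<1/4$, the lowest power dominates, and
$$\kappa^p/2\le\Big|\sum_{i\in I}a_i\kappa^i\Big|\le1/4.$$
As $\sum a_i$ is an integer, this contradicts (3).

The graph is therefore a forest. Each cluster has degree at least two, so the number $e$ of edges satisfies $e\le p+e/2$. Hence there are at most $2p$ active crossings.

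**Step 4: Skipping the idle time.** Let $\beta(t)=\operatorname{clip}(2-\operatorname{dist}(t,\mathbb Z)/\theta)$, and define
$$w(x)=\sum_i\min\Big(\beta(x_i),\max_{j\ne i}\beta(x_j)\Big),\qquad W(x,t)=\frac1\theta\int_0^tw(x+\tau v)\,d\tau.$$
An empty maximum is $0$. Along the line, the $i$-th summand is at most $1$ and vanishes outside the active crossings of $i$. So $W(x,T)\le8p$.

Suppose that exactly $l$ coordinates of $x+tv$ are within $\theta$ of $\mathbb Z$. If $l\le1$, then $\psi=y_0$ near this point. If $l\ge2$, then $w\ge l$, and the speed of $\psi$ along the line is at most $10\eta\operatorname{Lip}(h_1)\,l/\theta$. Integrating gives a fixed constant $\Lambda$ with
$$|\psi(x+tv)-\psi(x+t'v)|\le\Lambda\,|W(x,t)-W(x,t')|. \tag{4}$$

For $0\le c\le8p$, put $\Psi(x,c)=\psi(x+tv)$, where $t$ is any solution of
$$W(x,t)=\min(c,W(x,T)). \tag{5}$$
By (4), $\Psi$ is well defined and $\Lambda$-Lipschitz in $c$. Moreover $\Psi(x,0)=\psi(x)$ and $\Psi(x,8p)=y_0$.

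Now start at $\varphi$ and step to $\Pi\circ u\circ S$, which is within $6\eta\le\delta$. Follow $h_\tau\circ u\circ S$ in $O(1)$ steps of length at most $\delta$. Then follow $\Psi(\cdot,c)$ in $O(p)$ such steps. Reversing this list and rescaling $x$ gives $f_0,\dots,f_k$.

**Step 5: Feasibility.** Since $\log(1/\theta)=\operatorname{poly}(s)$, the maps $h_\tau\circ u\circ S$ are feasible. It remains to treat $\Psi$.

Let $t,t'$ solve (5) for $x,x'$. The function $w$ is $(p/\theta)$-Lipschitz in the sup norm, so
$$\sup_\tau|W(x,\tau)-W(x',\tau)|\le d,\qquad d=Tp\,\theta^{-2}|x-x'|_\infty.$$
Hence $|W(x,t)-W(x,t')|\le2d$. By (4),
$$|\Psi(x,c)-\Psi(x',c)|\le2\Lambda d+\operatorname{Lip}(\psi)|x-x'|_\infty\le2^{\operatorname{poly}(s)}|x-x'|_\infty.$$

The active crossings can be found without scanning the line. If crossings $(i,m)$ and $(j,m')$ meet, with $i\ne j$, then $|t_{i,m}-t_{j,m'}|\le4\theta$. Thus
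$$|(m-x_i)-(m'-x_j)|\le10M\kappa+4\theta<1/2,$$
so $m-m'$ is the integer nearest to $x_i-x_j$. With this difference fixed, $t_{i,m}-t_{j,m'}$ is affine in $m$, with slope of absolute value at least $\kappa^p\ge32\theta$. So $m$ is the integer nearest to its zero. Each pair $i,j$ therefore has one candidate, which is computed and checked by rational arithmetic.

On each active crossing, $w(x+tv)$ is piecewise affine with $\operatorname{poly}(p)$ explicit pieces. Hence $W(x,t)$ is computable exactly in polynomial time. Bisection solves (5) up to an error $\varepsilon$ in $W$. Evaluating $\psi$ there gives $\Psi(x,c)$ within $O(\varepsilon)$, by (4). ∎

*Proof of Theorem 4.* Part (1) follows from Proposition 11, applied with $\delta/2$, and Lemma 10.

For part (2), let $B\subset\mathbb R^n$ be a cube containing $Y_{8r}$. Given $z=(z_1,\dots,z_k)\in B^k$, put $z_0=y_0$. Let $L_z:[0,k]\to B$ be the polygonal path with $L_z(j)=z_j$. Define
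$$e_i=\max\big(\operatorname{dist}(z_i,Y),|z_i-z_{i-1}|\big),\qquad \tau(z)=\sum_{j=1}^k\operatorname{clip}\Big(3-\max_{i\le j}e_i/r\Big).$$
Let $j$ be the last index with a positive summand, or $0$ if there is none. Then $\tau(z)\le j$ and $L_z([0,j])\subset Y_{6r}$. Therefore
$$R(z)=\Pi\big(L_z(\tau(z))\big)$$
is defined on all of $B^k$. It is $O(k)$-Lipschitz. It is feasible, since it suffices to look up each distance within $O(\varepsilon/k)$. Rescaling $B$ and ignoring surplus coordinates gives a readout system.

Apply Proposition 11 with $\delta=r/2$. For $1\le j<k$, let $z_j$ be a ReLU network within $r/2$ of $f_j$. Let $z_k=F$, where $f=\Pi\circ F$. Then all $e_i\le2r$, so $\tau=k$ and $R(z(x))=f(x)$.

For part (3), Taylor expansion gives a constant $C_1$ such that
$$|\operatorname{Exp}_y(P_y(z-y))-y'|\le C_1\big(|y-y'|^2+|z-y'|\big)$$
for nearby $y,y'\in Y$ and $z$. Fix a small $\delta\le1/(8C_1)$, and assume without loss that $\varepsilon\le\delta$. Take the maps $f_j$ of Proposition 11 and networks $z_j$ within $\varepsilon/(4C_1)$ of them. By induction, the iterates (2) satisfy $|y_j-f_j|\le4C_1\delta^2+\varepsilon/4\le\delta$. Each further layer with input $z_k$ replaces an error $e$ by at most $e/2+\varepsilon/4$. So $O(\log(1/\varepsilon))$ further layers suffice. ∎

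### B.3 Proofs of Theorems 5 and 6

**Lemma 12 (Connected Groups).** *If $G$ is compact and connected, every feasible family into $Y=Z/G$ has a feasible family of lifts to $Z$.*

*Proof.* Take the equivariant map $e:Z\to V$ of (A2), and the induced map $\bar e:Y\to Y'=V/G$. The manifold $Y'$ is simply connected, because $V$ is simply connected and $G$ is connected. The map $(\rho,e)$ identifies $Z$ with $\{(y,v):\bar e(y)=[v]\}$. So it suffices to lift $\bar e\circ f$ feasibly to $V$.

For $[v]$ near $y'$, let $\mathcal T(v,y')$ be the point of the fibre over $y'$ nearest to $v$. This map is smooth and equivariant. Since $|vg-vg'|=|g-g'|$ in the Frobenius norm, $\mathcal T(\cdot,y')$ maps each nearby fibre isometrically onto the fibre over $y'$.

Apply Proposition 11 to $\bar e\circ f$, with $\delta$ small. Fix $v_0$ over $f_0$, and set $v_j=\mathcal T(v_{j-1},f_j)$. Then $v_k$ is a lift. Its Lipschitz constant is at most $C^k2^{\operatorname{poly}(s)}=2^{\operatorname{poly}(s)}$.

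Evaluate each $f_j$ and each application of $\mathcal T$ to accuracy $\xi$, obtaining points $\hat v_j$. Each $\hat v_{j-1}$ is within $C\xi$ of some $v'$ in the exact fibre over $f_{j-1}$. Then $\hat v_j$ is within $C'\xi$ of $\mathcal T(v',f_j)$. The isometry property gives
$$|\hat v_j-v_j|\le C'\xi+|v'-v_{j-1}|\le|\hat v_{j-1}-v_{j-1}|+(C+C')\xi.$$
So errors only add, and $\xi=\varepsilon/((C+C')k)$ suffices. ∎

Next let $\hat Y\to Y$ be a connected regular covering with finite deck group $H$, or the torus layer. Fix $\hat y_0$ over $y_0$. For $a\in H$, choose a smooth loop $\gamma_a:\mathbb R\to Y$, equal to $y_0$ outside $(0,1)$, whose lift from $\hat y_0$ ends at $a\hat y_0$. The lift of the concatenation $\gamma_{a_1}\cdots\gamma_{a_l}$ from $b\hat y_0$ ends at $ba_1\cdots a_l\hat y_0$.

Let $d_0$ be the least distance between distinct points over $y_0$. By lifting short geodesic homotopies, we obtain $\varepsilon_0>0$ with the following property.

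> $(*)$ If a continuous map from a cube to $\hat Y$ projects to within $\varepsilon_0$ of $f$, then it is within $d_0/4$ of an exact lift of $f$.

**Lemma 13 (Coverings).** *For $H\ne1$, the following are equivalent.*

- *(a) Every feasible family into $Y$ has a feasible family of lifts to $\hat Y$.*
- *(b) Every feasible family of curves $[0,1]\to Y$ is within $\varepsilon_0$ of the projection of a feasible family in $\hat Y$.*
- *(c) $\operatorname{Prod}(H)$ has circuits of polynomial size.*
- *(d) $\mathsf C(H)$ holds.*

*For families with Lipschitz constants $\operatorname{poly}(s)$, statement (a) holds unconditionally.*

*Proof.* Clearly (a) implies (b).

**(b) implies (c).** Read each of the $2^s$ strings of length $s$ as an instance of $\operatorname{Prod}(H)$. Pad its word with identities to length $2^s$, and let invalid strings give only identities. Concatenate these words into $a_0,\dots,a_{4^s-1}$. The letter $a_i$ is computable from $i$ in polynomial time. Hence the curves
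$$f_s(t)=\gamma_{a_i}(4^st-i),\qquad i\le4^st\le i+1, \tag{6}$$
form a feasible family.

Let $g_s$ be given by (b). By $(*)$, there is $b\in H$ such that $g_s(i/4^s)$ is within $d_0/4$ of $b_i\hat y_0$ for all $i$, where $b_i=ba_0\cdots a_{i-1}$. So a circuit of polynomial size computes $b_i$ from $i$. The answer to the instance occupying positions $i,\dots,j-1$ is $b_i^{-1}b_j$.

**(c) implies (a).** Fix a fine finite net $E\subset Y$, and a lift $\hat y$ of each $y\in E$. For nearby $y,y'\in E$, the short geodesic from $y$ to $y'$ lifts to a path from $\hat y$ to $\mu(y,y')\hat y'$. This defines a finite table $\mu$ with values in $H$.

Given $f$ and $x$, sample $f(ix/L)$ for $0\le i\le L$. Here $L=2^{\operatorname{poly}(s)}$ is large enough that consecutive samples are close. Let $e_i\in E$ be the net point that a circuit assigns to the $i$-th sample. The lift of $f$ that starts near $\hat e_0$ has, at $x$, the value over $f(x)$ that is near
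$$\mu(e_0,e_1)\cdots\mu(e_{L-1},e_L)\,\hat e_L.$$
Hardwiring $x$ into the sampling circuit makes this product an instance of $\operatorname{Prod}(H)$ of polynomial length. By (c), we can evaluate it, and then the lift. The lift has Lipschitz constant $O(\operatorname{Lip}f)$, so it is feasible.

If $\operatorname{Lip}f=\operatorname{poly}(s)$, take $L=\operatorname{poly}(s)$ and multiply directly. This proves the last assertion of the lemma.

**(c) is equivalent to (d).** For non-solvable $H$ this is (A1). For $\mathbb Z^m$, the product is found by counting the occurrences of each letter. Conversely, a word in $0$ and one generator counts satisfying assignments.

Let $H$ be finite and solvable. For each prime $q$ dividing $\#H$, it has an element $a$ of order $q$. Words in $1$ and $a$ count satisfying assignments modulo $q$, so (c) implies (d).

For the converse, induct on $\#H$. Take a normal subgroup $K$ of prime index $q$ and coset representatives that include $1$. Given a word $a_1,\dots,a_L$, let $r_i$ represent the coset of $a_1\cdots a_i$. Since $H/K\cong\mathbb Z/q$, finding $r_i$ is counting modulo $q$, which has small circuits by (d). Now
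$$a_1\cdots a_L=\Big(\prod_{i=1}^Lr_{i-1}a_ir_i^{-1}\Big)r_L.$$
The bracket is an instance of $\operatorname{Prod}(K)$ of polynomial length, and the induction hypothesis applies. ∎

*Proof of Theorem 5.* Suppose that $\mathsf C(H)$ holds. Lift along the two maps in (1), using Lemma 13 and then Lemma 12, and omitting either map if it is the identity. Lemma 10 turns the resulting feasible lift into an extrinsic network.

Conversely, let $H\ne1$, and suppose that the layer is efficient for $p=1$ at accuracy $\varepsilon_0/2$. Approximate a feasible family of curves within $\varepsilon_0/2$ by extrinsic networks. Simulate these through $\rho$, and project from $Z$ to $\hat Y$. This verifies Lemma 13(b), so $\mathsf C(H)$ holds. ∎

*Proof of Theorem 6.* Let $(R_N)$ be efficient, and let $\hat Y$ be the cover associated with a nontrivial finite quotient $H$. By the last assertion of Lemma 13, the maps $R_N$ have feasible lifts $\hat R_N$. By Lemma 10 and efficiency, any feasible family of curves is within $\varepsilon_0$ of maps $R_N\circ g$ with $g$ of polynomial size. The maps $\hat R_N\circ g$ are feasible and verify Lemma 13(b).

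For the converse, let $\hat Y$ be the universal cover, which is closed and simply connected. The layer $\hat Y\to Y$ is efficient by Theorem 5. Compose it with the readout system for $\hat Y$ from Theorem 4. ∎

### B.4 Proof of Theorem 8

**Step 1: The target.** Choose a deck transformation $a$ of prime order $q$. For $b\in\mathbb Z/q$, abbreviate $\gamma_{a^b}$ to $\gamma_b$. Let $p=2K\ell$. Write $x=(x',x'')$, and split each half into $\ell$ blocks of length $K$. For a vertex $v\in\{0,1\}^p$, let $b_j(v)$ be the inner product modulo $q$ of the $j$-th blocks of $v'$ and $v''$.

Let $v(x)$ be a nearest vertex to $x$, and set
$$\Delta(x)=|x-v(x)|_\infty,\qquad A=2+\lceil(\log_2p)^2\rceil,\qquad u(x)=-A^{-1}\log_2\Delta(x).$$
The target is
$$f(x)=y_0+\sum_{j=1}^\ell\Big(\gamma_{b_j(v(x))}\big(u(x)-j\big)-y_0\Big),$$
with $f=y_0$ at the vertices. At most one summand is nonzero, so $f$ takes values in $Y$. It equals $y_0$ unless $2^{-A(\ell+1)}<\Delta<2^{-A}$, and in that region $v(x)$ is locally constant. Thus $\operatorname{Lip}f\le C2^{A(\ell+1)}$.

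From the centre of the cube to a vertex $v$, the map $f$ traverses $\gamma_{b_1(v)},\dots,\gamma_{b_\ell(v)}$ in order. So each lift $\hat f$ satisfies
$$\hat f(v)=h\,a^{\langle v',v''\rangle}\hat y_0\qquad\text{for all vertices }v, \tag{7}$$
with one deck transformation $h$.

**Step 2: Random measurement of the distance to the vertices.** Let $\xi_i$ be independent bits with $\mathbb P(\xi_i=1)=\sin^2(\pi x_i/2)$. Put $I_{j,b}(x)=\mathbb P(b_j(\xi)=b)$. These functions are nonnegative and sum to $1$ over $b$. They differ from $\mathbf 1\{b_j(v(x))=b\}$ by $O(K\Delta(x))$.

Each $I_{j,b}$ is a multilinear polynomial in $2K$ of the variables $\cos\pi x_i$. By Parseval and Cauchy–Schwarz, its coefficients have $\ell^1$ norm at most $2^K$. Hence it is a combination of functions $\cos\pi\langle\omega,x\rangle$, where $|\omega|_1\le2K$, with the same coefficient bound.

Let $m$ be even, and let $W$ be a uniformly random $m\times p$ matrix of bits. Define $u_W(x)=-A^{-1}\log_2\operatorname{dist}(Wx,\mathbb Z^m)$ and
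$$F_W(x)=y_0+\sum_{j,b}I_{j,b}(x)\Big(\gamma_b\big(u_W(x)-j\big)-y_0\Big).$$
This map takes values in the convex hull of $Y$.

Always $\operatorname{dist}(Wx,\mathbb Z^m)\le mp\,\Delta(x)$. For a lower bound, choose $i$ with $\operatorname{dist}(x_i,\mathbb Z)=\Delta(x)$. Flipping the $i$-th bit of a row changes its product with $x$ by $\pm x_i$. So at least one of the two values has distance at least $\Delta(x)/2$ from $\mathbb Z$. Hence, for each non-vertex $x$, with probability at least $1-2^{-m}$,
$$|u_W(x)-u(x)|\le A^{-1}\log_2(2mp).$$
The formula for $F_W$ is $O(1)$-Lipschitz in $u_W$. Replace $u_W$ by $u$, and then replace $I_{j,b}$ by the indicator, which matters only when $\Delta<2^{-A}$. This gives
$$|\mathbb EF_W-f|\le C\big(2^{-m}+A^{-1}\log_2(2mp)+K2^{-A}\big).$$
At the vertices both maps equal $y_0$. Take $m=O(\log(1/\varepsilon))$. The right side is then at most $\varepsilon/3$ for $p\ge p_0(\varepsilon)$. The finitely many smaller $p$ are absorbed in $C_\varepsilon$ by classical universal approximation.

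**Step 3: Conversion to a shallow network.** Choose a smooth $\vartheta$, supported in $[1/2,2]$, with $\sum_{i\in\mathbb Z}\vartheta(2^it)=1$ for $t>0$. The function $\gamma_b(u_W-j)-y_0$ is a sum of terms $\Phi(2^i(Wx-z))$, over $z\in\{0,\dots,p\}^m$ and $O(A)$ values of $i$, where
$$\Phi(y)=\vartheta(|y|)\Big(\gamma_b\big(A^{-1}(i-\log_2|y|)-j\big)-y_0\Big).$$
These functions have a common compact support, and their $C^{m+1}$ norms are at most $C_m$. A partition of unity also splits $\cos\pi t$, on $[-2K,2K]$, into $O(K)$ translates of fixed smooth bumps.

Thus $F_W-y_0$ is a combination of uniformly smooth bumps on $\mathbb R^{m+1}$, each composed with an affine map of $x$. The total coefficient mass is at most
$$V=C_m2^Kp^{m+2}.$$
Apply (A3) to each bump, and average over $W$. This writes $\mathbb EF_W-y_0$ as an integral of half-space indicators against a measure of total variation at most $C_mV$.

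In (A3), replace the indicator by $\sigma(\lambda(\langle\omega,z\rangle-t))$. The density is bounded and has bounded support, so the error tends to zero uniformly as $\lambda\to\infty$. Choose $\lambda$ to make the total error at most $\varepsilon/3$.

For fixed $x$, the superlevel sets of $(w,t)\mapsto\sigma(\langle w,x\rangle+t)$ are half-spaces in parameter space. Apply (A4) to the positive and negative parts of each coordinate of the measure. We obtain a shallow network within $\varepsilon$ of $f$, of mass $C_\varepsilon\operatorname{poly}(p,V)$.

With $K=1$, this proves part (1). For the ReLU statement, take $K=\ell$ and $\sigma=\operatorname{clip}$, which is a difference of two ReLUs. Then $\lambda=C_mV/\varepsilon$ suffices. The width, all weights and $\operatorname{Lip}f$ are at most $C_\varepsilon2^{O(A\ell)}=C_\varepsilon2^{O(\sqrt p\log^2p)}$.

**Step 4: The lower bound.** Let $d=p/2$. For a function $J$ on $\{0,1\}^d\times\{0,1\}^d$, let $\|J\|_*$ be the infimum of $\sum|c_i|$ over representations
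$$J(v',v'')=\sum_ic_i\,\alpha_i(v')\beta_i(v''),\qquad|\alpha_i|,|\beta_i|\le1,$$
with complex values allowed. This norm is submultiplicative under pointwise products.

A test of equality between a function of $v'$ and a function of $v''$ has norm at most $1$. To see this, assign independent random signs to the possible values and average the product of the two signs.

A half-space indicator compares a real function of $v'$ with one of $v''$. Replace their values by their joint ranks, which have $d+1$ bits. Splitting according to the first differing bit writes the comparison as a sum of at most $d+2$ terms. Each is an equality test of prefixes, possibly multiplied by one bit condition on each side. So the indicator has norm at most $d+2$. Integrating over level sets gives the same bound for every monotone $[0,1]$-valued function of an affine form. Each coordinate of a shallow network of mass $B$ therefore has norm at most $(d+2)B$.

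Let $\hat\chi:\Omega\to\hat Y$ lift the head, and suppose that $|\chi\circ g-f|\le\varepsilon_0$. For each deck transformation $h$, let $\Omega_h$ be the preimage under $\hat\chi$ of the closed $d_0/4$-ball around $h\hat y_0$. These compact sets are disjoint. By $(*)$ and (7), there is $h$ with $g(v)\in\Omega_{ha^{\langle v',v''\rangle}}$ at every vertex.

Let $\zeta$ be a primitive $q$-th root of unity. By Stone–Weierstrass, some polynomial $P$ is within $1/2$ of $\zeta^b$ on $\Omega_{ha^b}$ for every $b$. It depends only on the head and on $h$, which has finitely many values. For a uniformly random vertex,
$$\big|\mathbb E\,P(g(v))\,\zeta^{-\langle v',v''\rangle}\big|\ge1/2.$$

The matrix $(\zeta^{-\langle v',v''\rangle})$ is the $d$-th tensor power of $\left(\begin{smallmatrix}1&1\\1&\zeta^{-1}\end{smallmatrix}\right)$. This $2\times2$ matrix has rank two and Frobenius norm $2$, so its operator norm is $2\nu$ with $\nu<1$. Hence $|\mathbb E\,J\,\zeta^{-\langle v',v''\rangle}|\le\nu^d\|J\|_*$ for every $J$. Combining these bounds,
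$$\tfrac12\nu^{-d}\le\|P\circ g\|_*\le C\big(1+(d+2)B\big)^{\deg P}.$$
This gives $B\ge c\,2^{cp}$.

Finally, consider a ReLU network with one hidden layer whose width and weights are at most $B$. On the cube, each neuron is $(p+1)B$ times a monotone $[0,1]$-valued function of an affine form. Its output coordinates thus have norm $O(p^2B^3)$, and the same argument applies. ∎

### B.5 Proof of Corollary 9

Use the cover $S^3\to SO(3)$. Each of the three heads factors through $S^3$ by an elementary formula, which can be evaluated in time polynomial in the number of bits. Composing it with a network as in part (1) gives a feasible family in $S^3$.

Suppose that two rotation-valued maps on a cube differ everywhere by an angle at most $\alpha$. The inner product of their quaternion lifts has absolute value at least $\cos(\alpha/2)>0$, so it has constant sign. Wherever the target equals $y_0$, the sheet of its lift can therefore be read from the approximant with a fixed margin. This replaces $(*)$.

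Part (1) now follows from the curves (6), Lemma 10 and the proof of Lemma 13. Part (2) follows from Step 4 of Section B.4. ∎
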